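\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{2}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Global exponential forgetting of a smooth tilt estimator for humanoid robots under accelerometer noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-stage tilt estimator that Benallegue et al.\ designed for humanoid robots and proved almost globally convergent for perfect sensors. We show that white noise on the accelerometer removes the exceptional initial conditions, with no change to the estimator. We assume that the velocity and the sensor biases are bounded, and that the motion and the biases do not depend on the noise. Then, for all gains, all bias sizes and every positive noise level, the estimates issued from any two initial conditions merge exponentially, in the mean and almost surely. Under an explicit bound on the biases, the mean tilt error obeys an exponential estimate that is uniform over the whole sphere. Its dependence on the noise level gives the sharp settling time in the unbiased case. For perfect sensors, a vanishing random dither yields exponential convergence to the true tilt from every initial condition. Without noise, and under the same bound on the biases, exactly one point of the sphere is exceptional for each initial state of the first stage.
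\end{abstract}

\section{Introduction}

To keep its balance, a humanoid robot needs the direction of gravity in its own frame, which is called the tilt. An inertial measurement unit (IMU) does not give this direction directly, because steps and impacts add large accelerations to gravity. The contacts with the ground supply the missing information, since the leg kinematics then give an approximation of the velocity of the sensor.

Several estimators use such information. The contact-aided invariant Kalman filter~\cite{hartley} has local guarantees. The velocity-aided observers of~\cite{hua} converge almost globally. The observer of~\cite{martin} converges globally, but its estimate is not a unit vector, and normalizing it can create jumps. Benallegue et al.~\cite{source} feed a linear stage of this kind into a filter on the unit sphere. Their main theorem states that, with perfect measurements, the error converges from an open dense set of initial conditions, and they also prove local exponential convergence. The companion paper~\cite{tac} adds exponential rates on compact sets for suitable gains, and part of its analysis has been machine-checked~\cite{rocq}.

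The word ``almost'' reflects a topological obstruction for continuous deterministic systems~\cite{bhat}. Hybrid attitude observers avoid it by switching~\cite{wulee,wang}. For smooth observers, bounded sensor errors are treated by almost global input-to-state stability~\cite{angeli,vasconcelos,vio}, which keeps an exceptional set. So do the mean-square bounds of~\cite{hashim}. The closest stochastic result is due to Barrau and Bonnabel~\cite{barrau}. They consider discrete-time invariant filters whose error is a homogeneous Markov chain with diffusive noise, and prove that the \emph{law} of the error converges from any initial law. This does not say that two runs of a filter on the same data agree. Moreover, the error on a walking robot is not a homogeneous Markov process, because it is driven by the motion and by time-varying modeling errors.

We keep the estimator of~\cite{source} and allow bounded errors and white noise on all three measurements. The velocity is bounded. In the random statements, the accelerometer noise is nondegenerate, and the motion and the bounded errors do not depend on the noise. There are three contributions.
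\begin{enumerate}
\item \emph{Every} initial condition is forgotten exponentially fast, in the mean and almost surely. This needs no condition on the gains, on the size of the errors or on the positive noise level (Theorem~\ref{th:forget}).
\item Under an explicit bound on the errors, the mean tilt error satisfies an exponential estimate that is uniform over the sphere (Theorem~\ref{th:error}). For perfect sensors, a vanishing dither turns the almost global convergence of~\cite{source} into global exponential convergence (Corollary~\ref{cor:dither}).
\item Without noise, and under the same bound, we determine the exceptional set. This contains the main theorem of~\cite{source} (Theorem~\ref{th:det}). We also show in which sense the estimates are sharp (Theorem~\ref{th:sharp}).
\end{enumerate}

Several tools come from other fields. The equation of the second stage is known to generate M\"obius transformations~\cite{bor,lipton}. Synchronization by noise is known for time-homogeneous flows on spheres driven directly by white noise~\cite{baxendale,shalova}, and noise has been used for stabilization on manifolds~\cite{elam}. We prove the growth of a random product by the unitary representation method of Furstenberg~\cite{furstenberg}, which Goldsheid~\cite{goldsheid} extended to non-stationary products; see also~\cite{gk}. Logarithmic escape times from unstable points go back to Kifer~\cite{kifer}. The difficulty here is that the noise reaches the sphere through the first stage, so it has memory and is added to an arbitrary signal. We handle this by extracting from it independent pulses with disjoint supports.

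Section~II gives the model and Section~III rewrites the estimator. The results are stated in Section~IV and proved in the appendix.

\section{Problem statement}

\subsection{Frames and measurements}

Let $x_1\in\mathbb{R}^3$ be the linear velocity of the IMU and $x_2\in\Sp$ the upward vertical, both expressed in the sensor frame. With $S(x)y=x\times y$ and the gravity constant $g_0$,
\begin{equation}
\dot x_1=-S(\omega)x_1-g_0x_2+a,\qquad \dot x_2=-S(\omega)x_2 .
\end{equation}
The angular velocity $\omega$ and the specific acceleration $a$ are arbitrary locally integrable functions, and we assume $|x_1|\le\bar v$. The gyrometer, velocity and accelerometer signals are
\begin{equation}
\begin{aligned}
y_g&=\omega+d_g+\eps_t\Sigma_g\dot B',\\
y_v&=x_1+d_v+\eps_t\Sigma_v\dot B',\\
y_a&=a+d_a+\eps_t(\Sigma_a\dot B'+\dot B).
\end{aligned}\label{eq:meas}
\end{equation}
Here $B$ and $B'$ are independent standard Brownian motions, $B$ in $\mathbb{R}^3$ and $B'$ in any finite dimension. The vectors $d_i$ collect biases and modeling errors. They and the matrices $\Sigma_i$ are measurable in time, with $|d_i|\le\delta_i$ and $\|\Sigma_i\|\le\sigma$, and they may vanish. The noise level is
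\[
\eps_t=\eps e^{-\mu t},\qquad \eps\ge0,\quad\mu\ge0 .
\]
Sensor noise corresponds to $\mu=0$. We use $\mu>0$ to describe a vanishing dither.

The motion, the $d_i$, the $\Sigma_i$ and the initial conditions are deterministic. By conditioning, they may also be random and independent of $(B,B')$, within the same bounds.

\subsection{The two-stage estimator}

For arbitrary positive gains $\alpha_1,\alpha_2,\gamma$, the estimator of~\cite{source} evolves in $\mathbb{R}^3\times\mathbb{R}^3\times\Sp$ according to
\begin{equation}
\begin{cases}
\dot{\hat x}_1=-S(y_g)\hat x_1-g_0\hat x_2'+y_a+\alpha_1(y_v-\hat x_1),\\
\dot{\hat x}_2'=-S(y_g)\hat x_2'-\frac{\alpha_2}{g_0}(y_v-\hat x_1),\\
\dot{\hat x}_2=-S\big(y_g-\gamma S(\hat x_2)\hat x_2'\big)\hat x_2 .
\end{cases}\label{eq:obs}
\end{equation}
We read it as a Stratonovich equation driven by the integrated measurements. The tilt error $\theta\in[0,\pi]$ is the angle between $\hat x_2$ and $x_2$.

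Let $K$ be any bound on the initial error of the first stage $(\hat x_1,\hat x_2')$. The letter $C$ denotes constants that may depend on the gains, on $\bar v,\delta_i,\sigma,K$, and on the number $\beta$ introduced below. They never depend on time, on $\hat x_2(0)$, or on the particular motion and errors.

\section{Rewriting the estimator}

\subsection{Error dynamics in the gyrometer frame}

As is common in inertial navigation, we use the frame obtained by integrating the gyrometer: $\dot Q=QS(y_g)$, $Q(0)=I$. Set
\begin{gather*}
X=Qx_2,\qquad W=Q\hat x_2',\qquad u=Q\hat x_2,\\
Z=Q(x_1-\hat x_1)/g_0,\qquad \Delta=W-X .
\end{gather*}
The chain rule gives $\dot X=f_g$ and
\begin{align}
&\begin{cases}
\dot Z=\Delta-\alpha_1Z-f_a-\alpha_1f_v,\\
\dot\Delta=-\alpha_2Z-\alpha_2f_v-f_g,
\end{cases}\label{eq:lin}\\
&\quad\dot u=\gamma\big(W-(W\cdot u)u\big),\label{eq:u}
\end{align}
where
\begin{gather*}
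f_g=QS(y_g-\omega)x_2,\qquad f_v=Q(y_v-x_1)/g_0,\\
f_a=Q\big(y_a-a-S(y_g-\omega)x_1\big)/g_0 .
\end{gather*}
The process $W$ is continuous, so (\ref{eq:u}) is an ordinary differential equation on $\Sp$ for each noise path. All solutions exist for all times, and $\theta$ is the angle between $u$ and $X$.

\subsection{Error of the intermediate estimator}

Write $f_i=f_i^b+\eps_t\dot H_i$, where $f_i^b$ is the contribution of $d_g,d_v,d_a$. Each $H_i$ is an It\^o process with bounded drift and diffusion coefficients, uniformly for $\eps\le1$. Its drift is the Stratonovich correction. By linearity,
\[
(Z,\Delta)=(Z^b,\Delta^b)+\eps_t(Z^w,\Delta^w),
\]
where the first term carries the initial condition and the inputs $f_i^b$.

Let $P(s)=s^2+\alpha_1s+\alpha_2$, and let $-\beta_0<0$ be the largest real part of its roots. Denote by $h$ and $h_g$ the impulse responses of $\alpha_2/P(s)$ and $(s+\alpha_1)/P(s)$. Up to a free response, $\Delta^b$ equals $h*f_a^b-\dot h*f_v^b-h_g*f_g^b$. Thus, for every $\beta\in(0,\beta_0)$,
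\begin{equation}
|\Delta^b(t)|\le\rho+Ce^{-\beta t},\label{eq:res}
\end{equation}
with
\begin{equation}
\rho=\|h\|_1\frac{\delta_a+\bar v\delta_g}{g_0}+\|\dot h\|_1\frac{\delta_v}{g_0}+\|h_g\|_1\delta_g .\label{eq:rho}
\end{equation}
The proofs use only (\ref{eq:res}), so any other $\rho\ge0$ that satisfies it may replace (\ref{eq:rho}). We define the disturbance level $\kappa$ and, when $\kappa<1$, an angle and a rate:
\begin{gather*}
\kappa=\rho+\delta_g/\gamma,\qquad \vartheta=\arcsin\kappa,\\
\lambda=\sqrt{\gamma^2(1-\rho)^2-\delta_g^2}.
\end{gather*}
When all $\delta_i$ vanish, $\vartheta=0$ and $\lambda=\gamma$.

\section{Tilt estimation}

\subsection{Global exponential forgetting}

Our main result compares two runs of the estimator on the same measurements. It has no smallness assumption and no exceptional set.

\begin{thm}\label{th:forget}
Let $\eps>0$ and $\mu=0$. The gains and the bounds $\bar v,\delta_i,\sigma$ are arbitrary. There is $c>0$ such that, for every $K$, the tilt estimates $\hat x_2,\bar x_2$ of any two solutions of (\ref{eq:obs}) with initial first-stage errors at most $K$ satisfy
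\begin{equation}
\E\sup_{t'\ge t}|\hat x_2(t')-\bar x_2(t')|\le Ce^{-ct},\qquad t\ge0 .\label{eq:forget}
\end{equation}
Here $C$ and $c$ may depend on $\eps$, but not on $\hat x_2(0),\bar x_2(0)\in\Sp$. In particular, the two estimates merge exponentially with probability one.
\end{thm}

This does not contradict the topological obstruction. For each noise path, the map $\hat x_2(0)\mapsto\hat x_2(t)$ is onto, so a supremum over initial conditions cannot be placed inside the expectation. The point that behaves badly is random, and it is unlikely to lie near any point chosen in advance.

\subsection{Global exponential bound on the tilt error}

When the biases are large, the common limit of the estimates need not be accurate. When $\kappa<1$, it is, and the rates are explicit.

\begin{thm}\label{th:error}
Let $\kappa<1$, $0<\beta<\min(\beta_0,\lambda)$ and $0<\eps\le1$. For every $\hat x_2(0)\in\Sp$ and $t\ge0$, the following hold with $C$ independent of $\eps$.

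(a) If $\mu=0$, then
\begin{equation}
\E\big(\theta(t)-\vartheta\big)_+\le C\Big(\eps+e^{-\beta t}+\frac{e^{-\lambda t}}{\eps}\Big).\label{eq:error}
\end{equation}

(b) If $\mu=\beta$, then $\E(\theta(t)-\vartheta)_+\le C\eps^{-1}e^{-\beta t}$.
\end{thm}

Part (b) applies to the perfect sensors of~\cite{source}, since the term $\eps_t\dot B$ can be generated in software.

\begin{cor}\label{cor:dither}
Suppose that the sensors are perfect. Fix $0<\beta<\min(\beta_0,\gamma)$ and $0<\eps\le1$, and add $\eps e^{-\beta t}\dot B$ to $y_a$. Then, from every initial condition,
\[
\E\sup_{t'\ge t}\theta(t')\le C\eps^{-1}e^{-\beta t},
\]
and $\theta\to0$ exponentially with probability one.
\end{cor}

The number $\min(\beta_0,\gamma)$ is the decay rate of the linearized error dynamics. Every rate below the local one is therefore obtained globally.

\subsection{The exceptional set without noise}

\begin{thm}\label{th:det}
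Let $\eps=0$, $\kappa<1$ and $0<\beta<\min(\beta_0,\lambda)$. Fix the motion, the errors and the initial state of the first stage. There is a point $p\in\Sp$ such that
\[
\theta(t)\le\vartheta+\frac{Ce^{-\beta t}}{|\hat x_2(0)-p|}\qquad\text{if }\hat x_2(0)\ne p,
\]
while $\liminf\theta>\pi/2$ if $\hat x_2(0)=p$. The distance between two estimates that do not start at $p$ is $O(e^{-\lambda t})$. For perfect sensors, $p$ is a continuous function of the initial error of the first stage.
\end{thm}

For perfect sensors, the open dense set in~\cite[Theorem~2]{source} can thus be taken to be the complement of the graph of a continuous map $\mathbb{R}^6\to\Sp$. The convergence is exponential on all of it, for all gains. An ultimate bound comparable to $\vartheta$ was obtained in~\cite{vasconcelos} for almost all solutions of a one-stage observer on $SO(3)$.

\subsection{Sharpness}

\begin{thm}\label{th:sharp}
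(a) Let all $\delta_i$ vanish, $\mu=0$ and $0<\eps\le1$. If the first stage starts without error and $\hat x_2(0)=-x_2(0)$, then $\E\,\theta(t)\ge\pi-C\eps e^{\gamma t}$, with $C$ independent of $\eps$.

(b) Let $\eps=0$, $0\le\rho\le1$ and $\delta_g\ge0$. Each of the following occurs for a robot at rest, with suitable constant biases such that $|d_g|=\delta_g$ and $|\Delta|\equiv\rho$.
\begin{itemize}
\item If $\kappa<1$, a solution has $\theta\equiv\vartheta$.
\item If $\kappa<1$, two estimates merge at the exact rate $\lambda$.
\item If $\kappa>1$, the estimates that start on some great circle turn around it periodically and never merge.
\end{itemize}
\end{thm}

By (a) and (\ref{eq:error}), the worst-case time for the mean error of the unbiased estimator to fall below a fixed level in $(0,\pi)$ is $\gamma^{-1}\log(1/\eps)+O(1)$ as $\eps\to0$. By (b), the threshold $\kappa=1$, the angle $\vartheta$ and the rate $\lambda$ in Theorem~\ref{th:det} are optimal in terms of $\rho$ and $\delta_g$, although formula (\ref{eq:rho}) for $\rho$ may be conservative. The last example also shows that Theorem~\ref{th:forget} fails for $\eps=0$.

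\section{Implementation}

The velocity reconstructed from the anchor point in~\cite{source} is affine in $y_g$, with a coefficient given by the position of the IMU relative to the anchor. This position is bounded. The gyrometer errors therefore enter $y_v$ as bounded $d_v$ and $\Sigma_v$, correlated with the errors of $y_g$, which (\ref{eq:meas}) allows. A bounded slipping velocity adds to $d_v$.

The condition $\kappa<1$ is easy to check when $\alpha_1^2\ge4\alpha_2$. Then $h$ is nonnegative and unimodal, and $h_g(t)=1-\int_0^th$ lies in $[0,1]$. Since $\dot h+\alpha_1h=\alpha_2h_g$, we get
\[
\|h\|_1=1,\quad \|\dot h\|_1=2\max h\le\frac{2\alpha_2}{\alpha_1},\quad \|h_g\|_1=\frac{\alpha_1}{\alpha_2}.
\]
For the gains $\alpha_1=100$, $\alpha_2=20$, $\gamma=3$ used in~\cite{source}, this gives in SI units
\[
\kappa\le\frac{\delta_a+\bar v\delta_g+0.4\,\delta_v}{g_0}+\frac{16}{3}\delta_g .
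\]
For example, $\delta_a=\delta_v=0.1$, $\delta_g=0.002$ and $\bar v=1$ give $\vartheta<1.5^\circ$ and $\lambda>2.9\,\mathrm{s}^{-1}$, while $\beta_0\approx0.2\,\mathrm{s}^{-1}$. These figures are values of the bounds; we report no experiment.

\section{Conclusion}

With white noise on the accelerometer, the smooth two-stage estimator forgets every initial condition exponentially, without switching and for bounded errors of any size. When $\kappa<1$, its mean error also settles exponentially, uniformly over the sphere. Two limitations remain. The rate $c$ of Theorem~\ref{th:forget} may be very small. The random results also exclude a feedback from the noise to the motion, so only the pathwise Theorem~\ref{th:det} applies along closed-loop trajectories.

\appendix

\section{Proofs}

\subsection{Preliminary lemmas}

\begin{lem}\label{lem:mom}
Let $d\Xi=(A\Xi+b)\,dt+\Sigma\,d(B,B')$, with $A$ Hurwitz, $b$ and $\Sigma$ bounded and adapted, and $\Xi(0)$ in a bounded set. There are $\chi,C'>0$, independent of that set, such that for $0\le s\le t$ and $q\ge1$,
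\[
\E\,e^{\chi\int_s^t|\Xi|^2}\le Ce^{C'(t-s)},\qquad \E\sup_{[s,s+1]}|\Xi|^q\le C_q .
\]
\end{lem}

\begin{proof}
Take $V=\Xi^T\Pi\,\Xi$ with $A^T\Pi+\Pi A=-4I$. For small $\chi$, It\^o's formula bounds the drift of $e^{\chi V}$ by $(C'-2\chi|\Xi|^2)e^{\chi V}$. This is at most $C-e^{\chi V}$, so localization gives $\sup_s\E e^{\chi V(s)}\le C$. The same drift bound shows that
\[
\exp\Big(\chi V(t)+\chi\int_s^t|\Xi|^2-C'(t-s)\Big)
\]
is a nonnegative local supermartingale, which proves the first estimate. The second follows from the integral equation on $[s,s+1]$, the uniform moments of $\Xi$, and the Burkholder--Davis--Gundy inequality.
\end{proof}

For an interval $[t_0,t]$, let $\Phi x$ be the value at $t$ of the solution $u$ of (\ref{eq:u}) with $u(t_0)=x$, and let
\[
\ell(x)=\exp\Big(\gamma\int_{t_0}^tW\cdot u\Big).
\]
The next lemma records the M\"obius structure of $\Phi$ (see~\cite{bor,lipton}).

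\begin{lem}\label{lem:flow}
For all $x,y\in\Sp$,
\begin{equation}
|\Phi x-\Phi y|^2\,\ell(x)\ell(y)=|x-y|^2 .\label{eq:two}
\end{equation}
If $\Lambda=\max\ell$ and $p$ minimizes $\ell$, then
\begin{equation}
\ell(x)\ge\Lambda|x-p|^2/4 .\label{eq:aff}
\end{equation}
\end{lem}

\begin{proof}
Two solutions of (\ref{eq:u}) satisfy
\begin{equation}
\tfrac{d}{dt}|u-\bar u|^2=-\gamma\,W\cdot(u+\bar u)\,|u-\bar u|^2,\label{eq:diff}
\end{equation}
which gives (\ref{eq:two}). The pair $(\ell,\ell u)$ solves the linear system
\begin{equation}
\dot\ell=\gamma W\cdot(\ell u),\qquad \tfrac{d}{dt}(\ell u)=\gamma W\ell ,\label{eq:lift}
\end{equation}
with initial value $(1,x)$. Hence $\ell$ is affine in $x$. Being positive, it has the form $b_0-b_1\,p\cdot x$ with $b_0>b_1\ge0$. Finally,
$b_0-b_1\,p\cdot x\ge(b_0+b_1)(1-p\cdot x)/2$, which is (\ref{eq:aff}).
\end{proof}

If $\ell$ is constant, we take for $p$ a fixed vector, so that $p$ is a measurable function of $W$.

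Let $n(t)$ be a Lipschitz curve on $\Sp$, and let $\psi$ be the angle between $u$ and $n$. Differentiating $\cos\psi=u\cdot n$ gives
\[
-\dot\psi\sin\psi=\gamma\sin^2\psi+\gamma\big(n-(u\cdot n)u\big)\cdot(W-n)+u\cdot\dot n .
\]
We have $|n-(u\cdot n)u|=\sin\psi$ and $|u\cdot\dot n|\le|\dot n|\sin\psi$. Therefore, almost everywhere,
\begin{equation}
|\dot\psi+\gamma\sin\psi|\le\gamma|W-n|+|\dot n| .\label{eq:angle}
\end{equation}
This includes the times when $\psi\in\{0,\pi\}$, where $\dot\psi=0$ almost everywhere.

Suppose now that $\kappa<1$ and $\beta<\lambda$. Since
\[
\lambda^2=\gamma^2(1-\kappa)(1-\rho+\delta_g/\gamma)\le\gamma^2\cos^2\vartheta,
\]
we can fix $\vartheta_1\in(\vartheta,\pi/2)$ with $\gamma_1:=\gamma\cos\vartheta_1>\beta$. Put $r_0=(\sin\vartheta_1-\kappa)/2$.

\begin{lem}\label{lem:track}
Assume that, almost everywhere on $[t_0,t_1]$,
\begin{equation}
|W-n|\le\rho+r,\qquad |\dot n|\le\delta_g+\gamma r,\label{eq:tube}
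\end{equation}
with $0\le r(t)\le r_0$. Let $\bar u$ and $p$ solve (\ref{eq:u}) with $\bar u(t_0)=n(t_0)$ and $p(t_1)=-n(t_1)$, and put $p_0=p(t_0)$. For $t\in[t_0,t_1]$, the angle between $p$ and $n$ is at least $\pi-\vartheta_1$, and
\begin{equation}
\angle(\bar u(t),n(t))\le\vartheta+2\gamma\int_{t_0}^te^{-\gamma_1(t-t')}r(t')\,dt' .\label{eq:cap}
\end{equation}
Moreover, for $x,y\ne p_0$, the flow over $[t_0,t]$ satisfies
\begin{equation}
|\Phi x-\Phi y|\le\frac{C|x-y|}{|x-p_0|\,|y-p_0|}\,e^{-\lambda(t-t_0)+C\int_{t_0}^tr}.\label{eq:contr}
\end{equation}
\end{lem}

\begin{proof}
By (\ref{eq:angle}), every solution satisfies $\dot\psi\le-\gamma(\sin\psi-\kappa-2r)$. So $\psi$ cannot increase while it is in $[\vartheta_1,\pi-\vartheta_1]$. Thus $\psi\le\vartheta_1$ along $\bar u$, and $\psi\ge\pi-\vartheta_1$ along $p$. On $[\vartheta,\vartheta_1]$ we have $\gamma(\sin\psi-\kappa)\ge\gamma_1(\psi-\vartheta)$, and (\ref{eq:cap}) follows by comparison.

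Set
\[
\lambda(r)=\sqrt{\gamma^2(1-\rho-r)^2-(\delta_g+\gamma r)^2}.
\]
Since $\kappa+2r_0<1$, this function is smooth on $[0,r_0]$, so $\lambda(r)\ge\lambda-Cr$. Along $p$, let $F=-\ell\,n\cdot p=\ell|\cos\psi|$. By (\ref{eq:lift}) and the Cauchy--Schwarz inequality,
\begin{align*}
\dot F&=-\ell\,(\gamma\,n\cdot W+\dot n\cdot p)\\
&\le-\ell\big(\gamma(1-\rho-r)-(\delta_g+\gamma r)\sin\psi\big)\le-\lambda(r)F .
\end{align*}
As $F(t_0)\le1$, we get $\ell(p_0)\le e^{-\int\lambda(r)}/\cos\vartheta_1$. Identity (\ref{eq:two}) gives $\ell(x)\ge|x-p_0|^2/(4\ell(p_0))$, and the same for $y$. A second use of (\ref{eq:two}) gives (\ref{eq:contr}).
\end{proof}

\subsection{Independent pulses in the first stage}

Let $\eps>0$. The process $Q$ is orthogonal and is a function of $B'$. Hence $\tilde B=\int Q\,dB$ is a standard Brownian motion conditionally on $B'$, and so it is independent of $B'$. By (\ref{eq:lin}), $W(t)$ is the sum of a function of $B'$ and of
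\[
g_0^{-1}\int_0^th(t-t')\,\eps_{t'}\,d\tilde B(t') .
\]

For $J=[s,s+\tau]$ with $s\ge0$ and $0<\tau\le1$, define
\begin{align*}
\varphi_J(t)&=A_J\,\tau^{-4}(t-s)^2(s+\tau-t)^2\,\mathbf 1_J(t),\\
e_J(t)&=\frac{g_0}{\alpha_2\eps_t}\big(\ddot\varphi_J+\alpha_1\dot\varphi_J+\alpha_2\varphi_J\big),
\end{align*}
where $A_J>0$ is chosen so that $\|e_J\|_{L^2}=1$. Since $\varphi_J$ is $C^1$ and piecewise smooth with zero initial data,
\[
g_0^{-1}\int_0^th(t-t')\eps_{t'}e_J(t')\,dt'=\varphi_J(t).
\]
In other words, the input $e_J$ leaves no trace in $W$ outside $J$. The bound $\|e_J\|_{L^2}\le CA_J\eps_s^{-1}\tau^{-3/2}$ gives
\begin{equation}
\int\varphi_J\ge\eps_s\tau^{5/2}/C .\label{eq:size}
\end{equation}

If $J_1,\dots,J_m$ have disjoint interiors, the $e_{J_k}$ are orthonormal. The vectors $N_k=\int e_{J_k}\,d\tilde B$ are then independent standard Gaussian vectors. They are also independent of the $\sigma$-field $\mathcal G$ generated by $B'$ and by $\tilde B-\sum_kN_k\int_0^{\cdot}e_{J_k}$. We obtain
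\begin{equation}
W=W^\perp+\sum_{k=1}^mN_k\varphi_{J_k},\label{eq:pulse}
\end{equation}
where $W^\perp$ is $\mathcal G$-measurable.

\begin{lem}\label{lem:anti}
Use (\ref{eq:pulse}) with a single interval $J=[s,s+\tau]$, and let $\Phi$ be the flow over $J$. If $x,p\in\Sp$ are $\mathcal G$-measurable and $y>0$, then
\[
\Pb\Big(|\Phi x-p|\le y,\ \gamma\!\int_J|W|\le\tfrac1{10}\Big)\le\frac{Cy^2}{\eps_s^2\tau^5}.
\]
\end{lem}

\begin{proof}
Condition on $\mathcal G$ and on $N\cdot x$. The remaining variable is standard Gaussian in the plane $x^\perp$, and the condition $\gamma\int_J|W|\le1/10$ defines a convex subset $D$ of this plane. Put $\Gamma=\gamma\int\varphi_J$. The derivative $v$ of $u$ with respect to $N$, in a unit direction $\nu\perp x$, solves
\[
\dot v=\gamma\varphi_J\big(\nu-(u\cdot\nu)u\big)-\gamma(W\cdot v)u-\gamma(W\cdot u)v,
\]
with $v(s)=0$. On $D$ we have $|u\cdot\nu|\le|u-x|\le1/10$, and Gronwall's lemma gives $|v|\le\Gamma e^{1/5}$. Therefore
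\[
|v(s+\tau)-\Gamma\nu|\le\Gamma\big(\tfrac1{10}+\tfrac15e^{1/5}\big)\le\Gamma/2 .
\]
Integrating along segments of $D$ shows that $N\mapsto\Phi x$ multiplies distances in $D$ by at least $\Gamma/2$. The subset of $D$ where $|\Phi x-p|\le y$ thus has diameter at most $4y/\Gamma$, and Gaussian measure at most $8y^2/\Gamma^2$. We conclude with (\ref{eq:size}).
\end{proof}

\subsection{Proof of Theorem \ref{th:forget}}

In this subsection $\mu=0$, and constants may depend on $\eps$. We apply Lemma~\ref{lem:mom} to (\ref{eq:lin}) and use $|W|\le1+|\Delta|$. This gives $\sup_t\E|W(t)|\le C$. By Markov's inequality, it also gives $M_0$, independent of $K$, such that
\begin{equation}
\Pb\Big(\int_s^t|W|^2>M_0^2(t-s)\Big)\le Ce^{-(t-s)} .\label{eq:ld}
\end{equation}

\begin{lem}\label{lem:growth}
There is $c_1>0$, independent of $K$, such that for all $s\ge0$ and all integers $m\ge1$, the flow over $[s,s+m]$ satisfies $\E\,\Lambda^{-1}\le Ce^{-c_1m}$.
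\end{lem}

\begin{proof}
\emph{Step 1: unitary operators.} By (\ref{eq:two}), $\Phi$ is conformal with area Jacobian $\ell^{-2}$. So $Uf=(f\circ\Phi)/\ell$ is unitary on the real space $L^2(\Sp)$, with the uniform probability measure. Also $\langle1,U1\rangle=\int\ell^{-1}\ge\Lambda^{-1}$.

Cut $[s,s+m]$ into unit intervals $J_1,\dots,J_m$ and use (\ref{eq:pulse}). The pulses are translates of one function $\varphi$. We have $U=U_1\cdots U_m$, where $U_k$ is the operator of $J_k$. Given $\mathcal G$, the operator $U_k$ depends only on $N_k$. With $\bar U_k=\E[U_k\mid\mathcal G]$, independence gives
\begin{equation}
\E\,\Lambda^{-1}\le\E\prod_{k=1}^m\|\bar U_k\|,\qquad\|\bar U_k\|\le1 .\label{eq:prod}
\end{equation}
Fix $M$, and call $J_k$ good if $\int_{J_k}|W^\perp|^2\le M^2$. We now condition on $\mathcal G$ and bound $\|\bar U_k\|$ on a good interval, dropping the index $k$.

\emph{Step 2: a large pulse contracts the sphere.} Let $\nu=N/|N|$, and let $D_\nu$ be the closed cap of angular radius $1/3$ around $\nu$. The computation leading to (\ref{eq:angle}) shows that the angle $\psi$ between $u$ and $\nu$ satisfies
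\[
\dot\psi\le-\gamma|N|\varphi\sin\psi+\gamma|W^\perp| .
\]
Cut $J$ into equal pieces of length $l$, with $\gamma M\sqrt l\le1/6$. On each piece, the last term integrates to at most $1/6$. Choose $R_0$ so that $\gamma R_0\sin(1/6)\int\varphi>\pi$ on each piece.

Let $|N|\ge R_0$, and suppose that $\psi\le\pi-1/3$ at the start of a piece. Then $\psi\le\pi-1/6$ throughout that piece. It cannot stay above $1/6$, for it would then become negative. So it ends the piece at most at $1/3$. By induction over the pieces, $\Phi$ maps the complement of $D_{-\nu}$ into $D_\nu$. A change of variables gives
\begin{equation}
\|\mathbf 1_{\Sp\setminus D_{-\nu}}\,U(N)f\|\le\|\mathbf 1_{D_\nu}f\| .\label{eq:mass}
\end{equation}

\emph{Step 3: a gap for the averaged operator.} Let $\|f\|=1$, and let $N'$ be an independent copy of $N$, with direction $\nu'$. Then
\[
\|\bar Uf\|^2=\E\langle U(N)f,U(N')f\rangle .
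\]
Suppose that $|N|,|N'|\ge R_0$ and that $D_{-\nu}$ and $D_{-\nu'}$ are disjoint. Splitting the scalar product over $D_{-\nu}$ and its complement, we bound it by $\|\mathbf 1_{D_\nu}f\|+\|\mathbf 1_{D_{\nu'}}f\|$, thanks to (\ref{eq:mass}).

The directions are uniform and independent of the norms. Hence the caps meet with probability $\sin^2(1/3)\le1/9$. Moreover $\E\|\mathbf 1_{D_\nu}f\|^2=\sin^2(1/6)$, so $\E\|\mathbf 1_{D_\nu}f\|\le1/6$. Given $|N|,|N'|\ge R_0$, the mean of the scalar product is thus at most $1/9+1/3<1/2$. It is always at most $1$, so
\[
\|\bar U\|^2\le1-\tfrac12\Pb(|N|\ge R_0)^2=:q_M^2<1 .
\]

\emph{Step 4: counting good intervals.} We have
\[
\int_s^{s+m}\!|W^\perp|^2\le2\int_s^{s+m}\!|W|^2+2\|\varphi\|_{L^2}^2\sum_k|N_k|^2 .
\]
We use (\ref{eq:ld}) and $\E e^{|N_k|^2/4}<\infty$. They give $M$, independent of $K$, such that the right side is at most $M^2m/2$ outside an event of probability $Ce^{-m}$. Outside this event, at least half of the intervals are good. Then (\ref{eq:prod}) gives $\E\Lambda^{-1}\le q_M^{m/2}+Ce^{-m}$.
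\end{proof}

We can now prove the theorem.

\begin{proof}
Let $(W,u)$ and $(\bar W,\bar u)$ correspond to the two solutions, and take $\beta=\beta_0/2$. The difference of the first stages solves (\ref{eq:lin}) without inputs. So $W-\bar W$ is deterministic, and $|W-\bar W|\le Ce^{-\beta t}$. For large $t$, put
\begin{gather*}
\eta=\frac{\beta}{2(\beta+\gamma M_0)},\qquad m=\lfloor\eta t\rfloor,\\
\tau=e^{-c_1m/14},\qquad s=t-m-\tau .
\end{gather*}
Let $\tilde u$ solve (\ref{eq:u}), driven by $W$, with $\tilde u(s)=\bar u(s)$.

We first compare $u$ and $\tilde u$. Let $\Lambda$ and $p$ be given by Lemma~\ref{lem:flow} on $[t-m,t]$. Use (\ref{eq:pulse}) with the single interval $J=[s,t-m]$. The points $u(s)$, $\bar u(s)$ and $p$ depend only on $W$ outside the interior of $J$, so they are $\mathcal G$-measurable. Consider three events.
\begin{itemize}
\item The event $\gamma\int_J|W|>1/10$ has probability at most $C\tau$, by Markov's inequality.
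\item The event $\Lambda<\tau^{-7}$ has probability at most $C\tau^7$, by Lemma~\ref{lem:growth}.
\item The event that the first one fails and $u(t-m)$ or $\tilde u(t-m)$ lies within $\tau^3$ of $p$ has probability at most $C\tau$, by Lemma~\ref{lem:anti}.
\end{itemize}
Outside these events, (\ref{eq:aff}) gives $\ell\ge1/(4\tau)$ at both points, and (\ref{eq:two}) gives $|u(t)-\tilde u(t)|\le8\tau$. Hence $\E|u(t)-\tilde u(t)|\le C\tau$.

We next compare $\tilde u$ and $\bar u$. By the computation in (\ref{eq:diff}),
\begin{equation}
\tfrac d{dt}|\tilde u-\bar u|\le\gamma|W|\,|\tilde u-\bar u|+\gamma|W-\bar W| .\label{eq:gron}
\end{equation}
Outside the event in (\ref{eq:ld}), whose probability is at most $Ce^{-m}$, this gives
\[
|\tilde u(t)-\bar u(t)|\le Ce^{-\beta s+\gamma M_0(m+1)}\le Ce^{-\beta t/2}.
\]
Altogether, $\E|u(t)-\bar u(t)|\le Ce^{-c_2t}$ with $c_2>0$ independent of $K$. Bounded times are covered by enlarging $C$.

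Inequality (\ref{eq:gron}) also holds with $u$ in place of $\tilde u$. Therefore
\[
\sup_{[t,t+1]}|u-\bar u|\le\big(|u(t)-\bar u(t)|+Ce^{-\beta t}\big)e^{\gamma\int_t^{t+1}|W|}.
\]
The last factor has a bounded second moment by Lemma~\ref{lem:mom}, and $|u-\bar u|^2\le2|u-\bar u|$. By the Cauchy--Schwarz inequality, the mean of the left side decays exponentially. Summing over $t,t+1,\dots$ gives (\ref{eq:forget}), since $Q$ is orthogonal. Markov's inequality and the Borel--Cantelli lemma give the almost sure statement.
\end{proof}

\subsection{Proofs of Theorem \ref{th:error} and Corollary \ref{cor:dither}}

\begin{proof}
Here $\mu\in\{0,\beta\}$, and constants do not depend on $\eps\in(0,1]$.

\emph{Step 1: a Lipschitz reference.} Because of the gyrometer noise, $X$ need not be Lipschitz. Define
\[
dL=-(\beta_0-\mu)L\,dt+dH_g,\qquad L(0)=0,
\]
and $Y=X-\eps_tL$. Then $\dot Y=f_g^b+\beta_0\eps_tL$. Let $n=Y/|Y|$, with $n=X$ where $Y=0$. This process is a function of $B'$.

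Put $\zeta=|\Delta^w|+|L|$. Since $\mu<\beta_0$, Lemma~\ref{lem:mom} applies to $(Z^w,\Delta^w,L)$ and gives
\begin{equation}
\E\sup_{[s,s+1]}\zeta^q\le C_q\qquad(s\ge0,\ q\ge1).\label{eq:zeta}
\end{equation}
When $\eps_t\zeta\le1/2$, we have
\begin{equation}
\begin{gathered}
|n-X|\le2\eps_t\zeta,\qquad|\dot n|\le\delta_g+C\eps_t\zeta,\\
|W-n|\le|\Delta^b|+2\eps_t\zeta .
\end{gathered}\label{eq:n}
\end{equation}
So (\ref{eq:tube}) then holds with $r=C_1(e^{-\beta t}+\eps_t\zeta)$, for some constant $C_1$.

\emph{Step 2: an estimate on a window.} Fix $\tau=\min(1,1/(20\gamma))$. Choose $t_*\ge0$ and $0<\eps_*\le1/4$ with $C_1(e^{-\beta t_*}+\sqrt{\eps_*})\le r_0$. Let $s\ge t_*$ satisfy $\eps_s\le\eps_*$, and let $t\ge t_0:=s+\tau$. Consider the event
\[
\mathcal A=\{\zeta(t')\le\eps_{t'}^{-1/2}\text{ for all }t'\in[s,t]\}.
\]
By (\ref{eq:zeta}) and Markov's inequality, for every $q\ge1$,
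\begin{equation}
\Pb(\mathcal A^c)\le C_{2q}\sum_{0\le j\le t-s}\eps_{s+j}^{\,q}.\label{eq:bad}
\end{equation}
On $\mathcal A$ we have $r\le r_0$ and $|W|\le2$ on $[s,t]$, so $\gamma\int_s^{t_0}|W|\le1/10$.

Let $\bar u$ and $p_0$ be as in Lemma~\ref{lem:track}, with $t_1=t$. For the interval $J=[s,t_0]$, both $u(s)$ and $p_0$ are $\mathcal G$-measurable. Lemma~\ref{lem:anti} gives
\[
\Pb\big(\mathcal A,\ |u(t_0)-p_0|\le y\big)\le Cy^2/\eps_s^2 .
\]
Integrating this tail bound yields
\[
\E\big[\mathbf 1_{\mathcal A}\,|u(t_0)-p_0|^{-1}\big]\le C/\eps_s .
\]

On $\mathcal A$, we use $\theta\le\angle(u,\bar u)+\angle(\bar u,n)+\angle(n,X)$. The first angle is bounded by (\ref{eq:contr}), where $|n(t_0)-p_0|\ge\sqrt2$ and $\int_{t_0}^tr\le C+C\int_s^t\sqrt{\eps_{t'}}\,dt'$. The second is bounded by (\ref{eq:cap}) and the third by (\ref{eq:n}). We take expectations and use $\E\zeta\le C$ and $\gamma_1>\beta\ge\mu$. The result is
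\begin{multline}
\E(\theta(t)-\vartheta)_+\le C\big(e^{-\beta t}+\eps_t\big)+\pi\,\Pb(\mathcal A^c)\\
+\frac C{\eps_s}\exp\Big(-\lambda(t-s)+C\int_s^t\sqrt{\eps_{t'}}\,dt'\Big).\label{eq:window}
\end{multline}

\emph{Step 3: part (a).} The claim is trivial if $\eps>\eps_*$ or $t<t_*+\tau$. Otherwise take
\[
s=\max\big(t_*,\ t-\tau-\tfrac2\lambda\log\tfrac1\eps\big).
\]
Then $\sqrt\eps\,(t-s)\le C$, and (\ref{eq:bad}) with $q=2$ gives $\Pb(\mathcal A^c)\le C\eps$. Also $e^{-\lambda(t-s)}\le Ce^{-\lambda t}+\eps^2$. So (\ref{eq:window}) gives (\ref{eq:error}).

\emph{Step 4: part (b).} Take $s=\eta t$ with $\eta=(\lambda-\beta)/(\lambda+\beta)$. This choice is admissible once $t$ exceeds a constant, and the claim is trivial before that time. The integral in (\ref{eq:window}) is bounded, and
\[
\eps_s^{-1}e^{-\lambda(t-s)}=\eps^{-1}e^{-\beta t}.
\]
Finally, (\ref{eq:bad}) with $q=1/\eta$ gives $\Pb(\mathcal A^c)\le Ce^{-\beta t}$. This proves (b).

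\emph{Step 5: the corollary.} Now all $d_i$ and $\Sigma_i$ vanish, so $\vartheta=0$, $\lambda=\gamma$, and $X$ is constant. Inequality (\ref{eq:angle}) with $n=X$ gives $\dot\theta\le\gamma|\Delta|$, whence
\[
\sup_{t'\ge t}\theta(t')\le\theta(t)+\gamma\int_t^\infty|\Delta| .
\]
By (\ref{eq:res}) and (\ref{eq:zeta}), $\E|\Delta(t)|\le Ce^{-\beta t}$. Part (b) and the Borel--Cantelli lemma finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:det}}

\begin{proof}
Condition (\ref{eq:tube}) holds with $n=X$ and $r=Ce^{-\beta t}$. Choose $t_*$ so that $r\le r_0$ for $t\ge t_*$. Apply Lemma~\ref{lem:track} on $[t_*,t_1]$, and let $t_1\to\infty$ along a sequence for which $p_0$ converges. The solution $p(\cdot)$ through the limit point has $\theta\ge\pi-\vartheta_1$ for all $t\ge t_*$, and (\ref{eq:contr}) passes to the limit with $\int r\le C$.

On $[0,t_*]$ we have $|W|\le C$, so by (\ref{eq:diff}) the flow changes distances by bounded factors. Set $p=p(0)$. Then (\ref{eq:contr}) gives the rate $\lambda$. To bound $\theta$, take $y=X(t_*)$ in (\ref{eq:contr}), for which $|y-p(t_*)|\ge\sqrt2$, and add (\ref{eq:cap}).

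For perfect sensors, $t_*$ can be chosen uniformly on each closed ball of initial first-stage errors. Over such a ball, the graph of $p$ is the set of initial conditions for which $\theta(t)\ge\pi-\vartheta_1$ for all $t\ge t_*$. This set is closed and $\Sp$ is compact, so $p$ is continuous.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}

\begin{proof}
(a) We may assume $t\le\gamma^{-1}\log(1/\eps)$, since the claim is otherwise trivial. By (\ref{eq:zeta}), we have $\eps\zeta\le1/2$ on $[0,t]$ outside an event of probability $C(t+1)\eps^2\le C\eps$. Here $\Delta^b=0$ and $n(0)=X(0)$. Outside that event, (\ref{eq:angle}) and (\ref{eq:n}) give
\[
\tfrac d{dt}(\pi-\psi)\le\gamma(\pi-\psi)+C\eps\zeta,\qquad\psi(0)=\pi,
\]
and $|\theta-\psi|\le C\eps\zeta$. We integrate and use $\E\zeta\le C$.

(b) Let $(e_x,e_y,e_z)$ be the canonical basis. Take $\omega=x_1=d_v=0$, $x_2=e_z$ and $d_g=-\delta_ge_y$. For any $w\in\mathbb{R}^3$, the values
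\[
\hat x_2'=w,\qquad\hat x_1=\frac{g_0}{\alpha_2}\,d_g\times w
\]
form an equilibrium of the first stage, provided that the constant bias $d_a$ is chosen so that $y_a=g_0w+\alpha_1\hat x_1+d_g\times\hat x_1$. Then $|\Delta|\equiv|w-e_z|$. If $w\perp e_y$, the circle $\hat x_2=(\sin\psi,0,\cos\psi)$ is invariant.

For $\kappa<1$ and $w=e_z+\rho(\cos\vartheta,0,-\sin\vartheta)$, the equation on this circle is
\[
\dot\psi=\delta_g-\gamma\sin\psi+\gamma\rho\cos(\psi-\vartheta),
\]
and $\psi=\vartheta$ is an equilibrium. For $w=(1-\rho)e_z$, it is
\[
\dot\psi=\delta_g-\gamma(1-\rho)\sin\psi .
\]
If $\kappa<1$, this equation has a stable equilibrium with eigenvalue $-\lambda$. If $\kappa>1$, its right side is positive. All solutions on the circle are then time shifts of one periodic solution, and distinct ones never merge.
\end{proof}

\end{document}
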